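# PLATEAUS, SINGULAR VALUES, AND INERTIA IN GALERKIN AND NORM-MINIMIZING ITERATIVE METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The residual norm curve of the generalized minimal residual (GMRES) algorithm often contains plateaus, which are matched by peaks in the curve of the Arnoldi algorithm. We bound the extent of these plateaus and peaks for an arbitrary nonsingular matrix $A$, using only its singular values $\sigma_1\le\sigma_2\le\cdots$ and the number $m$ of negative eigenvalues of its Hermitian part. The matrix may be defective, and the origin may lie in its field of values. In exact arithmetic, GMRES reduces the residual norm by a factor $2^{L}$ in $O(\kappa\,(m+L))$ steps, where $\kappa$ is the condition number of $A$. More precisely, if $J=m+L$ does not exceed the order of $A$, the number of steps is at most an absolute constant times $(\|A\|/\sigma_J)\sum_{j\le J}\log_2(2\sigma_J/\sigma_j)$. For every $m$ and $L$, and every choice of $\sigma_1,\dots,\sigma_J$ with $\sigma_J\le\|A\|/2$, this bound is attained to within an absolute constant by a complex system of sufficiently large order. The upper bound follows from an inequality for the combined length of any family of plateaus, in which the contribution of the inertia and the small singular values is counted only once. When the Hermitian part is semidefinite, or $A$ is Hermitian, we also show that long, separated plateaus are at most twice as numerous as small singular values.

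**Key words.** GMRES, Arnoldi, stagnation, singular values, inertia, nonnormal matrices

**AMS subject classifications.** 65F10, 15A18, 15A60

## 1. Introduction.

The GMRES algorithm [22] and the Arnoldi algorithm, or full orthogonalization method, are the basic norm-minimizing and Galerkin methods for a nonsingular linear system

$$Ax=b. \tag{1}$$

Building on work of Brown [3], Cullum and Greenbaum [9] gave a formula relating the residual norms of the two methods. It shows that a plateau in the GMRES curve and a peak in the Arnoldi curve are the same event. It does not say how much of a computation such events can occupy, or which properties of $A$ are responsible for them. In the experiments of [8, 9] the peaks accompany the discovery of small singular values or eigenvalues, and analyses in terms of Ritz or harmonic Ritz values are given in [10, 24]. These analyses use information generated during the iteration. Moreover, the eigenvalues of a general matrix place no restriction on the GMRES curve [16].

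The standard a priori bounds [13] therefore use more information: the conditioning of the eigenvectors, the size of the resolvent along a contour, or the field of values. Elman's bound [12] and its improvement in [2] require the Hermitian part $(A+A^*)/2$ to be definite. The spectral set of Crouzeix and Greenbaum [7] gives an iteration count proportional to the condition number $\kappa$ when the Hermitian part is semidefinite. However, one negative eigenvalue of the Hermitian part can make that set surround the origin, and then it gives no information. Embree [14] treats indefinite Hermitian parts when the spectrum lies in a half plane, at the price of the condition number of the solution of a Lyapunov equation. Recently Chen, Epperly, Mahoney, Meyer, and Urschel [5] showed that the count is proportional to $\kappa^{\pi/\theta}$ for normal matrices whose spectrum avoids a sector of opening $\theta$. Their upper bound extends to diagonalizable matrices, with a logarithmic dependence on the eigenvector condition number. Bounds that account for outlying eigenvalues are given in [1, 4], and bounds involving the singular values of $I-A$ in [18, 19].

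In this paper we show that the singular values of $A$ and the inertia of its Hermitian part are enough. Neither is enough alone. A cyclic shift has $\kappa=1$ and stagnates until the last step, and positive definite systems can converge arbitrarily slowly. But if the Hermitian part has at most $m$ negative eigenvalues, then for every $A$ and $b$ the number of GMRES steps needed to reduce the residual norm by a factor $2^L$ is at most

$$C\,\frac{\|A\|}{\sigma_J}\sum_{j=1}^{J}\log_2\frac{2\sigma_J}{\sigma_j}\;\le\;2C\kappa\,(m+L),\qquad J=m+L. \tag{2}$$

Here $C$ is an absolute constant, $\sigma_1\le\sigma_2\le\cdots$ are the singular values, and $J$ is assumed not to exceed the order of $A$. Thus each negative eigenvalue of the Hermitian part costs no more than one additional binary digit of accuracy, however nonnormal $A$ may be. If $\sigma_J\le\|A\|/2$ and the order is unrestricted, the left-hand side of (2) is the worst case for the given $m,L,\sigma_1,\dots,\sigma_J$, up to an absolute constant.

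We obtain (2) from an inequality that applies to any number of intervals of steps at once. It shows that the inertia and the small singular values provide a fixed allowance of stagnation, which all of the plateaus must share. The proof has two ingredients. The first is a determinant formed from the residuals at the ends of the intervals, whose value at the origin is given by a version of the peak–plateau formula. The second is a superharmonicity property of the singular values of $A-zI$. It makes a bound on the resolvent unnecessary: we need only know *how many* of these singular values are small. The use of function theory to control the effect of low rank perturbations on a resolvent is due to Nevanlinna [19]. Our hypothesis is a finite rank relaxation of the Kreiss condition of [23], and the regularized determinant in §3 is a variant of one used in the theory of Brown measures [17].

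In §2 the determinant is constructed, and in §3 it is estimated. In §4 we derive the bounds for the Arnoldi and GMRES algorithms, including a version for sectors. In §5 we prove that (2) is sharp. In §6 we bound the number of plateaus when the Hermitian part is semidefinite. In §7 we consider other pairs of methods and finite precision arithmetic. Exact arithmetic is assumed until then.

## 2. Residuals on several intervals of steps.

Let $A$ be a nonsingular complex $n$ by $n$ matrix. We write $A-z$ for $A-zI$, and $\sigma_1(B)\le\sigma_2(B)\le\cdots$ for the singular values of a matrix $B$, with $\sigma_j=\sigma_j(A)$. Norms are Euclidean, and $\log^+t=\max(\log t,0)$.

Let $r_k$ be the $k$th GMRES residual and let $\rho_k=\|r_k\|$. Then $r_k=p_k(A)r_0$ for a polynomial $p_k$ of degree at most $k$ with $p_k(0)=1$, and $r_k$ is orthogonal to $Ar_0,\dots,A^kr_0$. It follows that, for $i\le j$,

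$$r_j^*r_i=\rho_j^2,\qquad r_j^*A^sr_i=0\quad(1\le s\le j-i). \tag{3}$$

If the $k$th Arnoldi iterate exists and $\rho_k>0$, its residual $r_k^A$ satisfies [9, Thm. 2]

$$\left(\frac{\rho_k}{\|r_k^A\|}\right)^2=1-\left(\frac{\rho_k}{\rho_{k-1}}\right)^2. \tag{4}$$

If it does not exist, then $\rho_k=\rho_{k-1}$ [3].

By a *family of $N$ intervals* we mean integers

$$0\le i_1<j_1\le i_2<j_2\le\cdots\le i_N<j_N,\qquad \rho_{j_N}>0.$$

Its *total length* is $\ell=\sum_a(j_a-i_a)$. The family is *separated* if $\rho_{i_{a+1}}\le\rho_{j_a}/2$ for $a<N$. An interval $[i,j]$ is a *plateau* if $\rho_j\ge\rho_i/2$.

LEMMA 1. *For any family of $N$ intervals of total length $\ell$, there are an integer $1\le\nu\le\min(N,n)$ and $n$ by $\nu$ matrices $X,Y$ with unit columns such that*

$$\Phi(z)=\det\left(Y^*A(A-z)^{-1}X\right)$$

*has the following properties. The product $\det(A-z)\Phi(z)$ is a polynomial, and*

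$$\Phi(0)\ge2^{1-N}\prod_{a=1}^N\frac{\rho_{j_a}}{\rho_{i_a}}, \tag{5}$$

$$|\Phi(z)|\le2^{-\ell}\quad\text{for }|z|\ge4\|A\|, \tag{6}$$

$$|\Phi(z)|\le\prod_{j=1}^{\nu}\left(1+\frac{|z|}{\sigma_j(A-z)}\right)\quad\text{if $z$ is not an eigenvalue of $A$.} \tag{7}$$

*If $N=1$, we may take $X=r_{i_1}/\rho_{i_1}$ and $Y=r_{j_1}/\rho_{j_1}$.*

*Proof.* Whenever $\rho_{i_{a+1}}>\rho_{j_a}/2$, replace the $a$th and $(a+1)$st intervals by $[i_a,j_{a+1}]$. This does not decrease the total length, and it decreases the product in (5) by at most a factor 2. After $N-\nu$ such replacements we have a separated family of $\nu$ intervals, for which we keep the same notation. Let the columns of $X$ and $Y$ be $r_{i_a}/\rho_{i_a}$ and $r_{j_a}/\rho_{j_a}$, respectively.

By (3), the $(a,b)$ entry of the matrix $(r_{j_a}^*r_{i_b})$ is $\rho_{j_a}^2$ if $b\le a$ and $\rho_{i_b}^2$ if $b>a$. Subtracting column $b+1$ from column $b$, for $b=1,\dots,\nu-1$, makes this matrix upper triangular. Its diagonal entries are then $\rho_{j_a}^2-\rho_{i_{a+1}}^2$ for $a<\nu$, followed by $\rho_{j_\nu}^2$. Therefore

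$$\Phi(0)=\prod_{a=1}^{\nu}\frac{\rho_{j_a}}{\rho_{i_a}}\;\prod_{a=1}^{\nu-1}\left(1-\frac{\rho_{i_{a+1}}^2}{\rho_{j_a}^2}\right). \tag{8}$$

Each factor in the second product is at least $3/4$. This proves (5), and $\nu\le n$ since $\Phi(0)\ne0$.

For large $z$ we have $A(A-z)^{-1}=-\sum_{s\ge1}z^{-s}A^s$. By (3), the $(a,b)$ entry of $Y^*A(A-z)^{-1}X$ is $O(|z|^{-(j_a-i_b)})$; this is trivially true when $j_a\le i_b$. In each term of the determinant the numbers $j_a-i_b$ add up to the total length. Hence $\Phi(z)=O(|z|^{-\ell})$.

Since $X$ and $Y$ have unit columns, the Cauchy–Binet formula and Hadamard's inequality show that $|\det(Y^*BX)|$ is at most the product of the $\nu$ largest singular values of $B$. Taking $B=A(A-z)^{-1}=I+z(A-z)^{-1}$ gives (7). On the circle $|z|=2\|A\|$ we have $\|B\|\le1$, so that $|\Phi|\le1$. The maximum principle, applied to $z^\ell\Phi(z)$ outside this circle, gives (6). Finally,

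$$\det(A-z)\Phi(z)=(-1)^\nu\det\begin{pmatrix}A-z&X\\Y^*A&0\end{pmatrix}.\qquad\square$$

Note that if two consecutive intervals are separated by the single step $k$, the corresponding factor in the second product of (8) is the Galerkin ratio (4).

## 3. Small singular values of shifted matrices.

Lemma 1 says that if GMRES makes little progress on a long family of intervals, then $\Phi$ is not small at the origin, although it is very small near infinity. We show that this cannot happen if the two regions are joined by a domain in which $A-z$ has few small singular values.

Let $U\ne\mathbb C$ be a simply connected domain containing the origin. Let $\varphi$ map the half plane $\xi=\operatorname{Re}v>0$ conformally onto $U$, with $\varphi(2)=0$. We assume that for some $K\ge1$ and some integer $d\ge0$,

$$\text{for each }z\in U,\text{ at most }d\text{ singular values of }A-z\text{ are less than }\operatorname{dist}(z,\partial U)/K. \tag{9}$$

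Nothing is assumed about the sizes of these $d$ singular values.

We need three consequences of the Koebe theorems [20, Ch. 1]:

$$\frac{\xi|\varphi'(v)|}{2}\le\operatorname{dist}(\varphi(v),\partial U),\qquad\left|\frac{\varphi''(v)}{\varphi'(v)}\right|\le\frac3\xi,\qquad\frac{|\varphi(v)|}{\xi|\varphi'(v)|}\le\frac{|v+2|^4}{8\xi^2}. \tag{10}$$

The first two are the half plane forms of the one-quarter theorem and of the bound on the second Taylor coefficient. For the third, write $\varphi(v)=f(\zeta)$ with $\zeta=(v-2)/(v+2)$. Then use $|\zeta f'/f|\ge(1-|\zeta|)/(1+|\zeta|)$, together with $1-|\zeta|^2=8\xi/|v+2|^2$ and $(1-|\zeta|^2)|f'|=2\xi|\varphi'|$.

Define

$$h(v)=\frac{\varphi'(v)}{4K},\qquad\delta(v)=\xi\,|h(v)|.$$

By (10), $\delta(v)\le\operatorname{dist}(\varphi(v),\partial U)/(2K)$. Thus at most $d$ singular values of $A-\varphi(v)$ are less than or equal to $\delta(v)$.

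We also use the regularized logarithm

$$F(t)=\begin{cases}(t^2-1)/2,&0\le t\le1,\\ \log t,&t\ge1,\end{cases}$$

and for a square matrix $B$ we set $\mathcal F(B)=\sum_jF(\sigma_j(B))$.

LEMMA 2. *Assume* (9), *and let $\Lambda=201K^2d+1$. Then the continuous function*

$$u(v)=\mathcal F\left(\frac{A-\varphi(v)}{\delta(v)}\right)+n\log\delta(v)+\Lambda\log\xi$$

*is superharmonic for $\xi>0$.*

*Proof.* The function $\psi(t)=(t^2-1)/2-F(t)$ is nonnegative and nondecreasing, and

$$\mathcal F(B)=\tfrac12(\|B\|_F^2-n)-\sum_j\psi(\sigma_j(B)).$$

Partition $B$ into blocks, with $B_{11}$ of order $p$. The $j$th largest singular value of $B_{22}$ is at most that of $B$. Hence

$$\mathcal F(B)\le\mathcal F(B_{22})+\tfrac12\left(\|B_{11}\|_F^2+\|B_{12}\|_F^2+\|B_{21}\|_F^2-p\right). \tag{11}$$

Equality holds if $B$ is diagonal and $\|B_{11}\|\le1$.

Fix $v_0$, and let $A-\varphi(v_0)=PDQ^*$ be a singular value decomposition. Order it so that the $p\le d$ singular values not exceeding $\delta(v_0)$ come first. Put

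$$W(v)=P^*(A-\varphi(v))Q=D-(\varphi(v)-\varphi(v_0))P^*Q.$$

Let $E(v)$ be the vector consisting of the entries of $W_{11}$, $W_{12}$, and $W_{21}$, each divided by $h(v)$. It is analytic in $v$. For $v$ near $v_0$, all singular values of $W_{22}(v)$ exceed $\delta(v)$. Applying (11) to $W/\delta$ therefore gives

$$u(v)\le\tilde u(v):=\log|\det W_{22}(v)|+p\log\delta(v)-\frac p2+\frac{\|E(v)\|^2}{2\xi^2}+\Lambda\log\xi,$$

with equality at $v_0$.

We compute the Laplacian of $\tilde u$ at $v_0$. The first term is harmonic, and $\Delta\log\delta=\Delta\log\xi=-1/\xi^2$. At $v_0$ we have $\|E\|\le\sqrt p\,\xi$. The entries in the first $p$ rows or columns of the unitary matrix $P^*Q$ have sum of squared moduli at most $2p$. Using (10), we find

$$\|E'\|\le\sqrt{2p}\left|\frac{\varphi'}h\right|+\left|\frac{h'}h\right|\|E\|\le\sqrt p\,(4\sqrt2K+3)\le9K\sqrt p.$$

Since $\Delta\|E\|^2=4\|E'\|^2$ and $\bigl|\partial_\xi\|E\|^2\bigr|\le2\|E\|\|E'\|$, it follows that

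$$\Delta\frac{\|E\|^2}{2\xi^2}\le\frac{2\|E'\|^2}{\xi^2}+\frac{4\|E\|\|E'\|}{\xi^3}+\frac{3\|E\|^2}{\xi^4}\le\frac{201K^2p}{\xi^2}.$$

Hence $\Delta\tilde u(v_0)<0$. The mean of $u$ over any sufficiently small circle about $v_0$ is thus at most $\tilde u(v_0)=u(v_0)$. As $v_0$ is arbitrary, $u$ is superharmonic. □

We will use the following case of the two-constants theorem [21, Ch. 4]. Let $w$ be subharmonic in a neighborhood of the half plane $\xi\ge1$, with $w\le0$ on that half plane. If $T\ge1$, $a\ge0$, and $w(1+iy)\le-a$ for $|y|\ge T$, then

$$w(2)\le-\frac{2a}\pi\arctan\frac1T\le-\frac a{2T}. \tag{12}$$

THEOREM 1. *Assume* (9). *Let $T\ge1$ be such that $|\varphi(1+iy)|\ge4\|A\|$ for $|y|\ge T$. Then, for every initial residual and every family of $N$ intervals, the total length satisfies*

$$\ell\le2T\left[\sum_{a=1}^N\log_2\frac{512K\rho_{i_a}}{\rho_{j_a}}+201K^2d+\sum_{j=1}^n\log_2^+\frac{\operatorname{dist}(0,\partial U)}{\sigma_j}\right]. \tag{13}$$

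*Proof.* Let $\Phi$ be as in Lemma 1, and write $z=\varphi(v)$. Since $\det(A-z)\Phi(z)$ is a polynomial in $z$, Lemma 2 shows that

$$w(v)=\log|\det(A-z)\Phi(z)|-u(v)-N\log\left(K|v+2|^4\right)$$

is subharmonic for $\xi>0$. If $z$ is not an eigenvalue of $A$, then

$$w(v)=\log|\Phi(z)|-V(v)-\Lambda\log\xi-N\log\left(K|v+2|^4\right), \tag{14}$$

where

$$V(v)=\sum_{j=1}^n\left(F(t_j)-\log t_j\right),\qquad t_j=\frac{\sigma_j(A-z)}{\delta(v)}.$$

Each term of $V$ is nonnegative and lies between $\log^+(1/t_j)-\frac12$ and $\log^+(1/t_j)$.

Suppose that $\xi\ge1$. By (10), $|z|/\delta\le K|v+2|^4/2$, and since $|v+2|\ge3$ we have $\sqrt e\,(1+|z|/\delta)\le K|v+2|^4$. From (7),

$$\log|\Phi(z)|\le\nu\log\left(1+\frac{|z|}\delta\right)+\sum_{j=1}^\nu\log^+\frac1{t_j}\le N\log\left(K|v+2|^4\right)+V(v).$$

Thus $w\le0$ for $\xi\ge1$. This extends to the points corresponding to eigenvalues because $e^w$ is continuous. At $v=1+iy$ with $|y|\ge T$, relations (6) and (14) give $w\le-\ell\log2$. By (12),

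$$\log\Phi(0)-V(2)-\Lambda\log2-N\log(256K)\le-\frac{\ell\log2}{2T}.$$

Now $V(2)\le\sum_j\log^+(\delta(2)/\sigma_j)$ and $\delta(2)\le\operatorname{dist}(0,\partial U)$. Inserting (5) and dividing by $\log2$ gives (13). □

## 4. The Arnoldi and GMRES algorithms.

For $0<\theta\le2\pi$ define the open sector

$$\Sigma_\theta=\{z\ne0:|\arg(-z)|<\theta/2\}.$$

We say that $A$ has *index at most $m$ in $\Sigma_\theta$, with constant $K\ge1$*, if for each $z\in\Sigma_\theta$ at most $m$ singular values of $A-z$ are less than $\operatorname{dist}(z,\partial\Sigma_\theta)/K$. If this is true of $A$, it is true of $A+\tau I$ for $\tau>0$. Indeed, moving $z$ to the left keeps it in the sector and does not decrease its distance from the boundary.

The condition holds in each of the following cases.

(i) $\theta=\pi$, $K=1$, and the Hermitian part of $A$ has at most $m$ negative eigenvalues.

(ii) $\theta\ge\pi$, $K=1$, and $A$ differs by a matrix of rank at most $m$ from a matrix whose field of values does not meet $\Sigma_\theta$.

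(iii) $A$ differs by a matrix of rank at most $m$ from a diagonalizable matrix that has no eigenvalues in $\Sigma_\theta$ and has an eigenvector matrix of condition number $K$.

In each case the inequality $\|(A-z)y\|\ge\operatorname{dist}(z,\partial\Sigma_\theta)\|y\|/K$ holds on a subspace of codimension at most $m$. In (i) this is the subspace belonging to the nonnegative eigenvalues of the Hermitian part, and in (ii) and (iii) it is the null space of the perturbation. The minimax characterization of singular values then gives the assertion.

THEOREM 2. *For each $\theta\in(0,2\pi]$ there is a constant $C_\theta$ with the following property. Let $0<R\le\|A\|$, and let $q$ be the number of singular values of $A$ less than $R$. Suppose that $A+(R/4)I$ has index at most $m$ in $\Sigma_\theta$, with constant $K$. Then for every initial residual and every family of $N$ intervals,*

$$\ell\le C_\theta\left(\frac{\|A\|}R\right)^{\pi/\theta}\left[\sum_{a=1}^N\log_2\frac{2K\rho_{i_a}}{\rho_{j_a}}+K^2\max(m,q)+\sum_{j=1}^q\log_2\frac R{\sigma_j}\right]. \tag{15}$$

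*Proof.* Let $S=\Sigma_\theta-R/4$ and $U=S\cup\{|z|<R/2\}$. The domain $U$ is starlike with respect to $-R/4$, and it omits the point $R/2$. We first verify (9), with $d=\max(m,q)$ and with $5K$ in place of $K$.

Let $z\in U$. If $|z|\le3R/4$, then $\operatorname{dist}(z,\partial U)\le5R/4$, while all but $q$ singular values of $A-z$ are at least $R/4$.

If $|z|>3R/4$, then $z\in S$. Let $z'$ be a nearest point of the complement of $S$. All but $m$ singular values of $A-z$ are at least $|z-z'|/K$. If $|z'|\ge R/2$, then $z'\notin U$, and so $\operatorname{dist}(z,\partial U)\le|z-z'|$. Otherwise $|z-z'|>R/4$, and

$$\operatorname{dist}(z,\partial U)\le|z-R/2|\le|z-z'|+R\le5|z-z'|.$$

This establishes (9).

Next, $U=RU_\theta$, where $U_\theta$ depends only on $\theta$. The map $\zeta=(-z-1/4)^{-\pi/\theta}$ takes the part of $U_\theta$ in $|z+1/4|>1$ onto the right half of the unit disk, and it takes the two bounding rays to the diameter. By the Schwarz reflection principle, a conformal map of $U_\theta$ onto a disk, regarded as a function of $\zeta$, extends across the diameter with nonzero derivative at $\zeta=0$. We may therefore choose a conformal map $\varphi_\theta$ of the right half plane onto $U_\theta$ such that $\varphi_\theta(2)=0$ and $|\varphi_\theta(v)|/|v|^{\theta/\pi}$ has a positive limit as $v\to\infty$.

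Since $\|A\|/R\ge1$, Theorem 1 applies to $\varphi=R\varphi_\theta$, with $T$ equal to $(\|A\|/R)^{\pi/\theta}$ times a constant depending only on $\theta$. As $\operatorname{dist}(0,\partial U)\le R$, inequality (15) follows from (13). □

For example, take $R=\sigma_1$ and a single interval. In case (ii) with $\theta=2\pi$, we find that for any nonsingular rank $m$ modification of a Hermitian positive semidefinite matrix, GMRES gains $L$ binary digits in $O(\sqrt\kappa\,(m+L))$ steps. The modification need not be Hermitian or small. Case (iii) with $m=0$ recovers the upper bound of [5], apart from the explicit dependence on $\theta$ obtained there.

The case $\theta=\pi$ places no restriction on $A$. For $0<R\le\|A\|$, let $m(R)$ be the number of eigenvalues of $(A+A^*)/2$ that are less than $-R/4$, and define

$$D(R)=m(R)+\sum_{\sigma_j<R}\log_2\frac{2R}{\sigma_j}. \tag{16}$$

THEOREM 3. *There is an absolute constant $C\ge1$ such that, for every nonsingular $A$, every initial residual, every $R\in(0,\|A\|]$, and every family of $N$ intervals,*

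$$\sum_{a=1}^N(j_a-i_a)\le C\,\frac{\|A\|}R\left[D(R)+\sum_{a=1}^N\log_2\frac{2\rho_{i_a}}{\rho_{j_a}}\right]. \tag{17}$$

*Proof.* Apply Theorem 2, using case (i) for the matrix $A+(R/4)I$. □

Note that $D(R)$ occurs only once in (17). Applying a bound for the whole iteration to each interval in turn would give $ND(R)$. Note also that multiplying $A$ by a scalar of modulus one does not change the residuals, so the half plane may be rotated to make $m(R)$ as small as possible.

Call $[i,j]$ a *peak of height at least $H$* if at each step $i<k\le j$ either the Arnoldi iterate does not exist or $\|r_k^A\|\ge H\rho_k$.

COROLLARY 1. *If the intervals of a family are plateaus, then*

$$\sum_{a=1}^N\max\left(0,\;j_a-i_a-2C\frac{\|A\|}R\right)\le C\frac{\|A\|}R\,D(R). \tag{18}$$

*If they are peaks of height at least $H$, where $H^2\ge2C\|A\|/R$, then their total length is at most $2C(\|A\|/R)(D(R)+N)$.*

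*Proof.* On a plateau the logarithm in (17) is at most 2. Applying (17) to the intervals that contribute to the sum in (18) gives the first assertion.

At each step of a peak, (4) gives $\log_2(\rho_{k-1}/\rho_k)\le-\frac12\log_2(1-H^{-2})\le H^{-2}$, since $H^2\ge2$. Hence (17) gives $\ell\le C(\|A\|/R)(D(R)+N)+\ell/2$. □

For an integer $L\ge1$, let $k_L$ denote the first step at which $\rho_k\le2^{-L}\rho_0$.

THEOREM 4. *Suppose that the Hermitian part of the nonsingular matrix $A$ has at most $m$ negative eigenvalues, and let $J=m+L$. If $J\le n$, then for every initial residual,*

$$k_L\le4C\,\frac{\|A\|}{\sigma_J}\sum_{j=1}^J\log_2\frac{2\sigma_J}{\sigma_j}\le8C\sum_{j=1}^J\frac{\|A\|}{\sigma_j}. \tag{19}$$

*In all cases $k_L\le8C\kappa\,(m+L)$, where $\kappa=\|A\|/\sigma_1$.*

*Proof.* Denote the first sum in (19) by $\Gamma$, so that $\Gamma\ge J\ge1$. We may assume that $k_L\ge2$. Apply (17) to the interval $[0,k_L-1]$ with $R=\sigma_J$. The bracket is at most $m+\Gamma+L+1\le3\Gamma$, and the first inequality follows. The second follows from $\log_2(2t)\le2t$ for $t\ge1$. If $J>n$, then $k_L\le n<J$. □

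Since $\min_{j\le k}\|r_j^A\|\le\sqrt{k+1}\,\rho_k$ by [6], Theorem 4 also gives a convergence bound for the best Arnoldi iterate.

## 5. Sharpness of the iteration count.

We now show that the first inequality in (19) cannot be improved, except for its constant.

THEOREM 5. *Let $m\ge0$ and $L\ge1$ be integers, let $J=m+L$, and let $0<s_1\le\cdots\le s_J\le1/2$. There are a complex matrix $A$ and an initial residual such that $\|A\|=1$, the $J$ smallest singular values of $A$ are $s_1,\dots,s_J$, the Hermitian part of $A$ has at most $m$ negative eigenvalues, and*

$$k_L\ge\frac1{24\,s_J}\sum_{j=1}^J\log_2\frac{2s_J}{s_j}. \tag{20}$$

*Proof.* Put $R=s_J$ and $q=\max(m+1,\lceil L/3\rceil)$, so that $J/4\le q\le J$. We first construct a $q$ by $q$ matrix $W$ with singular values $s_1,\dots,s_q$, whose Hermitian part has at most $m$ negative eigenvalues, and vectors $f,g$ such that

$$g^*t(W)f=t(0)\ \text{ for all polynomials $t$ of degree less than }q,\qquad\|f\|^2=\|g\|^2\le2^{L-1}. \tag{21}$$

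If $q=m+1$, let $W$ be the weighted cyclic shift $We_j=s_je_{j+1}$, where $e_{q+1}=e_1$, and let $f=g=e_1$. The Hermitian part of $W$ has nonnegative trace, so it has at most $q-1$ negative eigenvalues.

Otherwise $q=\lceil L/3\rceil$, and we let $W$ be diagonal with entries $\lambda_j=s_j\exp(\pi\sqrt{-1}\,j/(2q))$. Its Hermitian part is positive semidefinite. The Lagrange weights at the origin are $l_j=\prod_{i\ne j}\lambda_i/(\lambda_i-\lambda_j)$. Since

$$|\lambda_i-\lambda_j|\ge|\lambda_i|\sin\frac{\pi|i-j|}{2q}\ge|\lambda_i|\frac{|i-j|}q,$$

we have

$$\sum_j|l_j|\le\sum_j\frac{q^{q-1}}{(j-1)!\,(q-j)!}=\frac{(2q)^{q-1}}{(q-1)!}\le(2e)^{q-1}\le2^{L-1}.$$

Then (21) holds with $f_j=|l_j|^{1/2}$ and $g_j=\bar l_j/|l_j|^{1/2}$.

Let $\Omega$ be the set of imaginary numbers with modulus in $[R,1]$. Its Green function with pole at infinity is $\frac12\operatorname{Re}\operatorname{arccosh}\gamma$, where $\gamma=(1+R^2+2z^2)/(1-R^2)$. On the circle $|z|=3R$ we have $|\gamma-1|\le27R^2$, so the Green function there is at most

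$$\tfrac12\operatorname{arccosh}(1+|\gamma-1|)\le\tfrac12\sqrt{54}\,R\le4R.$$

By the Bernstein–Walsh inequality [21, Ch. 5], a polynomial $p$ of degree at most $k$ satisfies $|p(z)|\le e^{4kR}\max_\Omega|p|$ on this circle.

Let $\chi$ be the characteristic polynomial of $W$. Its zeros lie in $|z|\le R$, and $|\chi(0)|=s_1\cdots s_q$. Write $p=\chi\tilde p+t$ with $\deg t<q$. By (21),

$$p(0)-g^*p(W)f=\chi(0)\tilde p(0)=\frac{\chi(0)}{2\pi\sqrt{-1}}\oint_{|z|=3R}\frac{p(z)}{z\chi(z)}\,dz.$$

The modulus of this linear functional of $p$ is at most $\eta\max_\Omega|p|$, where

$$\eta=e^{4kR}\prod_{j=1}^q\frac{s_j}{2R}.$$

Let $k\ge0$ be the largest integer for which $\eta<1$. By the Hahn–Banach and Carathéodory theorems, on polynomials of degree at most $k$ the functional is a finite sum $\sum_i\omega_ip(\mu_i)$, with $\mu_i\in\Omega$, $\omega_i\ne0$, and $\sum_i|\omega_i|\le\eta$. Define

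$$A=W\oplus\operatorname{diag}(\mu_i)\oplus\operatorname{diag}(s_{q+1},\dots,s_J,1),$$

$$r_0=f\oplus\left(|\omega_i|^{1/2}\right)_i\oplus0,\qquad y=g\oplus\left(\bar\omega_i/|\omega_i|^{1/2}\right)_i\oplus0.$$

The matrix $A$ has the required norm, singular values, and inertia. Also $y^*p(A)r_0=p(0)$ whenever $\deg p\le k$. In particular $y^*r_k=1$, and so

$$\frac{\rho_k}{\rho_0}\ge\frac1{\|y\|\,\|r_0\|}\ge\frac1{2^{L-1}+\eta}>2^{-L}.$$

Hence

$$k_L\ge k+1\ge\frac1{4R}\sum_{j=1}^q\log\frac{2R}{s_j}\ge\frac1{16R}\sum_{j=1}^J\log\frac{2R}{s_j},$$

where the last inequality holds because the terms are nonincreasing and $q\ge J/4$. Since $(\log2)/16>1/24$, this proves (20). □

Taking all $s_j$ equal to $1/\kappa$, we see that for $\kappa\ge2$ the worst-case number of steps for given $\kappa$ and $m$ lies between $\kappa(m+L)/24$ and $8C\kappa(m+L)$.

## 6. The number of plateaus.

Inequality (18) allows one very small singular value to account for many plateaus. When the Hermitian part is semidefinite this does not happen, and the number of long plateaus is bounded independently of how small the singular values are.

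THEOREM 6. *Let $A$ be nonsingular, and suppose that either $A+A^*$ is semidefinite or $A$ is Hermitian. Let $0<R\le\|A\|$, let $q$ be the number of singular values less than $R$, and let $M\ge12$ be an integer. If a separated family consists of $N$ plateaus, each of length at least $17M^2\log_2(4M)\,\|A\|/R$, then*

$$N\le\frac{M+1}{M-11}\,q. \tag{22}$$

*In particular, $N\le2q$ if $M=23$, and $N\le q$ if $M=12(q+1)$.*

*Proof.* After multiplying $A$ by a scalar, which is imaginary in the Hermitian case, we may assume that $\|A\|=1$ and that $A+A^*$ is positive semidefinite. Put $t=R/M$ and $G=t(A+t)^{-1}$. Since $\|(A+t)y\|^2\ge\|Ay\|^2+t^2\|y\|^2$, we have $\|G\|\le1$, and at most $q$ singular values of $G$ exceed $1/M$. Let $\Pi$ be the orthogonal projector onto the span of the corresponding right singular vectors.

Divide the $a$th plateau into $M$ consecutive intervals whose lengths differ by at most one. Each has length at least $16\log_2(4M)/t$. On one of them, say $[i,j]$, we have $\rho_j/\rho_i\ge2^{-1/M}\ge1-1/M$. Set $k_a=i$, $x_a=r_i/\rho_i$, and $y=r_j/\rho_j$, and let $\Phi(z)=y^*A(A-z)^{-1}x_a$ be the function of Lemma 1 for this interval.

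If $z=-tv/2$ with $\operatorname{Re}v\ge1$, then $\|(A-z)^{-1}\|\le2/t$, and so $|\Phi(z)|\le1+|v|\le2|v|$. By (6), we may apply (12) to $\log|\Phi(-tv/2)/(2v)|$ with $T=8/t$. The result is

$$|\Phi(-t)|\le4\cdot2^{-(j-i)t/16}\le1/M.$$

Since $y^*Gx_a=\Phi(0)-\Phi(-t)$, it follows that $\|Gx_a\|\ge1-2/M$. On the other hand,

$$\|Gx_a\|^2\le1-(1-M^{-2})\|(I-\Pi)x_a\|^2.$$

Together these give

$$\|(I-\Pi)x_a\|^2\le\frac4{M+1}. \tag{23}$$

It remains to show that the $x_a$ are far from linearly dependent. Let $\alpha_a=\rho_{k_{a+1}}/\rho_{k_a}$, so that $\alpha_a\le1/2$. By (3), the vectors

$$x_1,\qquad\frac{x_{a+1}-\alpha_ax_a}{\sqrt{1-\alpha_a^2}}\quad(1\le a<N)$$

are orthonormal. They are obtained from $X=(x_1,\dots,x_N)$ by multiplying on the right by a bidiagonal matrix of norm at most $(2/\sqrt3)(1+1/2)=\sqrt3$. Hence all $N$ singular values of $X$ are at least $1/\sqrt3$. Since $\Pi X$ has rank at most $q$, the Eckart–Young theorem and (23) give

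$$\frac{N-q}3\le\|X-\Pi X\|_F^2\le\frac{4N}{M+1},$$

which is (22). □

Thus, for these matrices, the $(2q+1)$st longest member of a separated family of plateaus has length $O(\|A\|/\sigma_{q+1})$.

## 7. Other pairs of methods and finite precision arithmetic.

For Hermitian matrices GMRES reduces to the minimal residual (MINRES) algorithm. Theorems 3 and 4 then hold with $m=0$, after multiplication by $\sqrt{-1}$, and Theorem 6 applies directly. The bidiagonalization methods of [9, §5] solve an arbitrary system (1) by applying MINRES and its Galerkin counterpart to the matrix $\left(\begin{smallmatrix}0&A\\A^*&0\end{smallmatrix}\right)$. Its singular values are those of $A$, each taken twice. For these methods, therefore, Theorem 6 bounds the number of long plateaus by a multiple of the number of small singular values of $A$, as the experiments in [8] suggest.

Like the relation (4), Theorem 3 can be stated for Hessenberg matrices alone. Let $H_k^{(e)}$ be an unreduced $k+1$ by $k$ upper Hessenberg matrix with top square block $H_k$. Let $H_j^{(e)}$ be its leading $j+1$ by $j$ submatrix, and put $\tau_j=\min_y\|e_1-H_j^{(e)}y\|$, with $\tau_0=1$.

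COROLLARY 2. *Inequality* (17) *holds with $\tau_j$ in place of $\rho_j$, for intervals in $[0,k]$, if the norm and singular values of $A$ are replaced by those of $H_k^{(e)}$, and $m(R)$ is replaced by one plus the number of eigenvalues of $(H_k+H_k^*)/2$ less than $-R/4$.*

*Proof.* Append to $H_k^{(e)}$ a column of norm $\|H_k^{(e)}\|$ that is orthogonal to its range. The resulting square matrix has the singular values of $H_k^{(e)}$, together with another copy of the largest. By interlacing, its Hermitian part has at most one more eigenvalue below $-R/4$ than that of $H_k$. GMRES applied to this matrix with $r_0=e_1$ has residual norms $\tau_0,\dots,\tau_k$. □

Corollary 2 applies to the quasi-residual norms of the quasi-minimal residual algorithm [15], and hence to the peaks of the biconjugate gradient algorithm. It applies equally to the least squares problems defined by Hessenberg or tridiagonal matrices computed in finite precision. It also bears on the disagreement between [3] and [9] over whether stagnation signals near-singularity. Stagnation lasting much longer than $\|H_k^{(e)}\|/R$ steps requires singular values of the extended matrix below $R$, or negative eigenvalues of the Hermitian part of $H_k$. Theorem 5 shows that either mechanism can delay convergence without the other.

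For the Householder implementation of GMRES, the computed Hessenberg matrix is the exact one for a matrix $A+\Delta A$ and a nearby initial residual, with $\|\Delta A\|$ of the order of the roundoff [11]. Suppose that $\|\Delta A\|\le\min(R/8,\sigma_1/2)$ and that the Hermitian part of $A$ has $m$ negative eigenvalues. Then the quantity $D(R/2)$ for $A+\Delta A$ is at most $m+\sum_{\sigma_j<R}\log_2(2R/\sigma_j)$. With this value in place of $D(R)$ and a larger absolute constant, (17) therefore holds for the least squares residual norms of the computed matrices. We make no corresponding a priori claim for the Lanczos recurrences, whose computed tridiagonal matrices can contain repeated copies of small eigenvalues.

## 8. Conclusions.

For an arbitrary nonsingular matrix, in exact arithmetic, stagnation of GMRES for much longer than $\|A\|/R$ steps has only two possible sources: singular values below $R$, and negative eigenvalues of the Hermitian part. Together they bound the combined excess length of all the plateaus, and therefore the width of the high Arnoldi peaks. If $\sigma_{m+L}\le\|A\|/2$ and the order is unrestricted, the inertia and the $m+L$ smallest singular values determine the worst-case number of steps needed to gain $L$ binary digits, to within an absolute constant.

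The constants in our upper bounds are large, and we have not tried to optimize them. The results describe how the iteration count depends on the data, and they are not intended as numerical predictions for a particular system. We have proved sharpness only for the half plane. The dependence on $K$ in Theorem 2 may well be improvable.
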